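# A Single-Loop Blahut–Arimoto–Sinkhorn Scheme for Computing Rate-Distortion-Perception Functions with $f$-Divergence Perception Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rate-distortion-perception function of a source with full support on $N$ letters, under a finite distortion measure and an $f$-divergence perception constraint. The alternating minimization scheme of Serra, Stavrou, and Kountouris solves an implicit coupled system at every step, and its implementations need either a smooth $f$ or a restricted perception multiplier. We replace it by an iteration made of two matrix-vector products and one scalar proximal map per letter. This iteration is the Blahut–Arimoto algorithm when the perception multiplier is zero and the Sinkhorn algorithm when it is infinite.

We prove convergence to an optimal test channel for every convex $f$, all multipliers, and every positive initial vector. After rounding, the Lagrangian errors are summable. For a finite positive perception multiplier, convergence is exponential for the Kullback–Leibler, Jensen–Shannon, and $\alpha$-divergences with $\alpha\ge0$, with no rank condition on the distortion. For total variation, it is exponential exactly when the limit is strictly complementary. A damped version, followed by rounding, reaches Lagrangian error $\epsilon$ in $O(B^2\epsilon^{-1}\log(B/\epsilon))$ iterations, uniformly in the source, in $f$, and in the perception multiplier. Here $B=1+s_Dd_{\max}+\log N$, where $s_D$ is the distortion multiplier and $d_{\max}$ is the largest distortion.

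## I. Introduction

The rate-distortion-perception function (RDPF) of Blau and Michaeli [1] adds one requirement to Shannon's rate-distortion problem: the law of the reconstruction must be close to the law of the source. With unlimited common randomness, it is the smallest achievable coding rate [2]. Closed forms are rare, so the function usually has to be computed.

Two extreme cases have classical solutions. Without the perception constraint, the Blahut–Arimoto (BA) algorithm applies [3], [4]. When the reconstruction law is prescribed, the problem is one of entropic optimal transport, and the Sinkhorn algorithm applies [5]. Each uses two matrix-vector products per step and has no step size to tune. In their overview, Chen and Khisti [6, Sec. 2.4] observe that the general problem calls for a synthesis of the two algorithms, and that much of this work remains to be done. This paper gives such a synthesis for $f$-divergences.

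### A. Related Work

Our starting point is the paper of Serra, Stavrou, and Kountouris [7]; see also the tutorial [8]. Its main theorem [7, Thm. 2] states that an Optimal Alternating Minimization (OAM) scheme converges to a point of the RDPF. The OAM step is a system of $N$ coupled implicit equations, and two implementations are offered. The Newton-based one (NAM) needs a twice differentiable $f$ and an inner loop of $N\times N$ linear systems. The relaxed one (RAM) is explicit, but its guarantee restricts the perception multiplier and assumes that an auxiliary sequence tracks the iterates at a linear rate [7, Thm. 4]. For total variation (TV), the full surface is obtained there only through smooth approximations. The exponential rate in [7, Thm. 7] is local, and it is derived for a nonsingular matrix $[e^{-s_Dd(x,y)}]$ at an optimizer with full support.

Chen, Chen, Niu, and Wu [9] prove an $O(1/n)$ rate for Kullback–Leibler (KL) constraints and for entropically regularized Wasserstein constraints, TV included. There $n$ counts outer iterations. Each of them solves a convex program over all test channels by an inner loop, and the rate treats this solution as exact. For BA-type problems with linear constraints, He, Saunderson, and Fawzi [10] give a primal-dual method with an ergodic sublinear rate.

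The scalar map we use is the KL proximal map of generalized Sinkhorn algorithms [11], [12]. Those algorithms measure entropy against a fixed reference, whereas mutual information uses the unknown output law. Our iteration is an instance of the Bregman Douglas–Rachford method of Ma, Xiao, and Zhao [13]. That method can fail to converge [14], and our proof relies on an identity specific to the present splitting. The use of a KL distance to an optimizer as a potential goes back to Arimoto [4] and Csiszár [15].

### B. Contributions

We introduce the *Blahut–Arimoto–Sinkhorn* (BAS) scheme. For a full-support source and a finite distortion measure, we prove the following.

- The conclusion of [7, Thm. 2] holds for this single-loop scheme, for every convex $f$ and all multipliers, and the iterates themselves converge (Theorem 1).
- On every instance, the best of the first $n$ rounded iterates has Lagrangian error $o(1/n)$ (Theorem 2). Here an iteration costs two matrix-vector products and $N$ scalar maps.
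- For a class of piecewise smooth $f$ that contains all the divergences treated in [7], we give a necessary and sufficient condition for exponential convergence (Theorem 3). It holds automatically for the KL, Jensen–Shannon, and $\alpha$-divergences with $\alpha\ge0$, at every finite positive perception multiplier (Corollary 1).
- A damped version has an explicit bound on its total number of iterations that does not depend on the source probabilities, on $f$, or on the perception multiplier (Theorem 4). If $d(x,x)=0$, it yields an exactly feasible, $\epsilon$-optimal test channel for prescribed levels $D,P>0$ (Corollary 2).

We work in exact real arithmetic and regard one-dimensional convex minimizations as exactly solvable. The scalar map used in the iteration has a closed form for TV and for all $\alpha$-divergences (Section V).

### C. Notation

The alphabet $\mathcal X$ has $N\ge2$ letters, and $\mathcal P(\mathcal X)$ is its probability simplex. Logarithms are natural. Products, quotients, and functions of vectors are taken componentwise. We write $\mathcal U=[0,\infty)^N\setminus\{0\}$, $\operatorname{osc}(v)=\max_yv_y-\min_yv_y$, and $\psi(t)=e^t-1-t$. The symbol $\partial$ denotes the subdifferential.

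For $a\in[0,\infty)^N$ and $b\in\mathcal P(\mathcal X)$, let $\mathcal N(a,b)$ be the probability vector on the segment from $a$ to $\min(a,b)$ if $\sum_ya_y\ge1$, and on the segment from $a$ to $\max(a,b)$ otherwise. Each of its coordinates lies between $a_y$ and $b_y$, and $\|\mathcal N(a,b)-a\|_1=|\sum_ya_y-1|$.

## II. Preliminaries

### A. Rate-Distortion-Perception Functions

Throughout, $p\in\mathcal P(\mathcal X)$ has positive entries, $d:\mathcal X^2\to[0,d_{\max}]$, and $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$. A test channel $Q$ has output law $q_Q$, mutual information $I(Q)$, distortion $D(Q)=\mathbb E[d(X,Y)]$, and perception
$$P(Q)=D_f(p\|q_Q),\qquad D_f(p\|q)=\sum_yq_yf(p_y/q_y).$$
Terms with $q_y=0$ are defined by their limits. The RDPF is
$$R(D,P)=\min\{I(Q):\ D(Q)\le D,\ P(Q)\le P\}.$$

### B. The Perception Penalty

Adding a multiple of $t-1$ to $f(t)$ does not change $D_f$, so we take $f\ge0$. Fix multipliers $s_D\in[0,\infty)$ and $s_P\in[0,\infty]$. For finite $s_P$, let
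$$g(t)=s_P\,t\,f(1/t)\qquad(t>0),$$
with $g(0)=g(0^+)$ and $g=+\infty$ on $(-\infty,0)$. For $s_P=\infty$, let $g(1)=0$ and $g=+\infty$ elsewhere. In all cases $g$ is closed, convex, and minimized at $1$. Put $\phi_y(t)=p_yg(t/p_y)$ and $\phi(q)=\sum_y\phi_y(q_y)$. The Lagrangian problem is
$$F^*=\min_QF(Q),\qquad F(Q)=G(Q)+\phi(q_Q),\qquad G(Q)=I(Q)+s_DD(Q).\tag{1}$$

For finite $s_P$ we have $\phi(q_Q)=s_PP(Q)$, with $0\cdot\infty=0$. Hence any minimizer $Q^*$ satisfies $I(Q^*)=R(D_s,P_s)$, where $D_s=D(Q^*)$ and $P_s=P(Q^*)$. For $s_P=\infty$ the same holds with the perception constraint read as perfect realism, $q_Q=p$.

**Lemma 1** (Scalar map). *For each $w>0$ there is a unique $t=J(w)>0$ such that $\log(w/t)\in\partial g(t)$. For any $w,\bar w>0$,*
$$J(w)/J(\bar w)=(w/\bar w)^\lambda\quad\text{for some }\lambda\in[0,1].\tag{2}$$
*Moreover, $J$ is continuous and $J(w)$ lies between $1$ and $w$.*

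*Proof.* The inclusion characterizes the minimizer of the closed, coercive, strictly convex function $g(t)+t\log(t/w)-t$. The minimizer is positive, since on $[0,\min(1,w)]$ the function $g$ is nonincreasing and the remaining part is strictly decreasing. Let $t=J(w)$ and $\bar t=J(\bar w)$. By monotonicity of $\partial g$, the numbers $\log(t/\bar t)$ and $\log(w/t)-\log(\bar w/\bar t)$ have a nonnegative product. Their sum is $\log(w/\bar w)$, which gives (2). The last claims follow from (2) and $J(1)=1$. ∎

### C. BA and Sinkhorn Scalings

Let $K_{xy}=e^{-s_Dd(x,y)}$, $L=s_Dd_{\max}$, and $B=1+L+\log N$. To each $u\in\mathcal U$ we attach
$$Z=Ku,\qquad c=K^{\mathsf T}(p/Z),\qquad\gamma=\log c,\qquad r=uc,\tag{3}$$
together with
$$Q[u](y|x)=\frac{K_{xy}u_y}{Z_x},\qquad W_y(x)=\frac{p_xK_{xy}}{Z_xc_y}.$$
The channel $Q[u]$ has output law $r$ and backward channel $W$, so $\sum_yr_yW_y=p$. These quantities are continuous on $\mathcal U$, and $Z,c,W$ are positive. Since $e^{-L}\le K_{xy}\le1$, we have $\operatorname{osc}(\gamma)\le L$. Decorations are inherited: for example, $\bar c$ belongs to $\bar u$ and $r^*$ to $u^*$.

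In this notation the BA step is $u\mapsto uc$, and the Sinkhorn step is $u\mapsto p/c$.

## III. Main Results

We first describe optimal channels through their scalings. Call $u\in\mathcal U$ *stationary* if $\gamma_y\in\partial\phi_y(r_y)$ for every $y$. This is a subdifferential form of the conditions in [7, Lemmas 1 and 2].

**Lemma 2** (Parametric solutions). *Let $u\in\mathcal U$, and let $Q'$ have output law $q'$ and backward channel $W'$. Then*
$$G(Q')=G(Q[u])-\langle\gamma,q'-r\rangle+\sum_yq'_yD_{KL}(W'_y\|W_y).\tag{4}$$
*If $u$ is stationary, then $Q[u]$ solves (1).*

*Proof.* We have $G(Q')=\sum_{x,y}q'_yW'_y(x)\log\frac{W'_y(x)}{p_xK_{xy}}$. Substitute $p_xK_{xy}=W_y(x)Z_xc_y$ and subtract the same formula for $Q[u]$ to obtain (4). If $u$ is stationary, add the inequality $\phi(q')\ge\phi(r)+\langle\gamma,q'-r\rangle$. ∎

**Definition 1** (BAS). For $u>0$, set
$$q=p\,J\!\left(\frac{uc^2}{p}\right),\qquad T(u)=\frac qc.\tag{5}$$
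The BAS scheme is $u^{(n+1)}=T(u^{(n)})$.

Neither $u$ nor $q$ is normalized. By Lemma 1, $q_y$ lies between $p_y$ and $r_yc_y$. We also define
$$\delta=\log\frac rq=\log\frac u{T(u)},\qquad\beta=\gamma+\delta,\qquad\text{so that}\quad\beta_y\in\partial\phi_y(q_y).\tag{6}$$

**Remark 1.** If $s_P=0$, then $J(w)=w$ and (5) is the BA step. If $s_P=\infty$, then $J\equiv1$ and (5) is the Sinkhorn step. In general, (4) shows that $r$ is the KL proximal point at $u$ of the function $v\mapsto\min\{G(Q):q_Q=v\}$. The vector $q$ is the KL proximal point of $\phi$ at the reflection $r^2/u$, and $T(u)=uq/r$. This is the Douglas–Rachford pattern of [13] with unit step.

We will also use the *damped* map, anchored at the uniform law in the manner of Halpern [16]:
$$T_\nu(u)=\big(N^{-\nu}T(u)\big)^{1/(1+\nu)},\qquad\nu>0.$$

**Lemma 3** (Existence). *For every $\nu>0$, the map $T_\nu$ has a positive fixed point. Every such point satisfies*
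$$-1-L\le\gamma_y\le L+\log N,\qquad Nu_y\le e^B.\tag{7}$$
*Moreover, a stationary vector exists.*

*Proof.* See Appendix A. ∎

The analysis rests on a weighted KL distance. For $\bar u\in\mathcal U$ and $u>0$, let
$$V(\bar u,u)=\sum_y\bar c_y\Big(\bar u_y\log\frac{\bar u_y}{u_y}-\bar u_y+u_y\Big).$$

**Lemma 4** (Dissipation). *Let $\bar u\in\mathcal U$, $u>0$, $z=Z/\bar Z$, and $\rho=\bar c/c$.*

*(i) We have*
$$A:=\langle r-\bar r,\rho\rangle=\sum_{x,y}\bar r_y\bar W_y(x)\frac{(z_x-\rho_y)^2}{z_x}\ge0.\tag{8}$$

*(ii) If $\bar u>0$, then*
$$V(\bar u,u)=D_{KL}(\bar r\|r)+\sum_y\bar r_y\psi(\log\rho_y)+A,\tag{9}$$
$$\sum_y\bar r_y\,\psi\Big(\log\frac{T(u)_y}{T(\bar u)_y}\Big)\le\Lambda\,V(\bar u,u).\tag{10}$$
*Here $\Lambda=\max_y\max(\lambda_y,1-\lambda_y)\le1$, and $\lambda_y$ is an exponent in (2) for $w=r_yc_y/p_y$ and $\bar w=\bar r_y\bar c_y/p_y$.*

*(iii) If $\bar u$ is stationary, then*
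$$V(\bar u,u)-V(\bar u,T(u))=A+E+\sum_yC_y,\tag{11}$$
*where $E=\sum_y\bar r_y\psi(\delta_y)\ge0$ and*
$$C_y=(q_y-\bar r_y)(e^{\delta_y}-\rho_y)=\frac{(q_y-\bar r_y)(e^{\beta_y}-e^{\bar\gamma_y})}{c_y}\ge0.$$

*Proof.* See Appendix B. ∎

Identity (9) explains why the two classical algorithms can be combined. Its first term is the error left by a BA step, and its second is the error left by a Sinkhorn step. The current error dominates their *sum*. Each letter may therefore interpolate between the two steps in its own way, which is what an arbitrary convex $f$ requires.

**Theorem 1** (BAS). *For every convex $f$, all $s_D\in[0,\infty)$ and $s_P\in[0,\infty]$, and every $u^{(0)}>0$, the BAS iterates converge to a stationary vector $u^*$, and $q^{(n)}\to r^*$. The channels $Q^{(n)}=Q[u^{(n)}]$ converge to the solution $Q^*=Q[u^*]$ of (1), and*
$$D(Q^{(n)})\to D_s,\qquad P(Q^{(n)})\to P_s,\qquad I(Q^{(n)})\to R(D_s,P_s).$$

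*Proof.* See Appendix C. ∎

## IV. Algorithmic Implementation and Convergence Analysis

For finite $s_P$, the scheme can be run with a certified stopping rule.

> **Algorithm 1** (BAS). Input: $p,d,f,s_D,s_P$, a tolerance $\epsilon>0$, and $u>0$.
>
> 1. Compute $c=K^{\mathsf T}(p/Ku)$, $r=uc$, and $q=pJ(rc/p)$.
> 2. Compute $\omega=\phi(r)-\phi(q)-\langle\gamma,r-q\rangle+\langle\delta,q\rangle-\min_y\delta_y$.
> 3. If $\omega\le\epsilon$, return $Q[u]$. Otherwise set $u\leftarrow q/c$ and go to step 1.

**Stopping criterion.** Add (4) to the inequality $\phi(q')\ge\phi(q)+\langle\beta,q'-q\rangle$, and use $\langle\delta,q'\rangle\ge\min_y\delta_y$. For all $u>0$ and $s_P\in[0,\infty]$, this gives
$$F^*\ge G(Q[u])+\phi(q)+\langle\gamma,r-q\rangle-\langle\delta,q\rangle+\min_y\delta_y.\tag{12}$$
Thus $F(Q[u])-F^*\le\omega$. Appendix C shows that $\omega\to0$ for finite $s_P$, so Algorithm 1 terminates. For $s_P=0$, this is Blahut's stopping rule.

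### A. Asymptotic Convergence Rate Analysis

In this subsection $u^*$ is the limit in Theorem 1. Constants may depend on the instance and on $u^{(0)}$.

At a kink of $f$, a small error in the output law has a first-order cost. We remove it by a rank-one correction, similar in spirit to the rounding in [17]. Given $u>0$, let
$$v=\operatorname*{arg\,min}_{v'\in\mathcal P(\mathcal X)}\big\{\phi(v')-\langle\gamma,v'\rangle+\|v'-r\|_2^2\big\},\qquad\hat W_y=W_y+p-\sum_iv_iW_i.\tag{13}$$
If all $\hat W_y$ are nonnegative, then $\hat Q[u](y|x)=v_y\hat W_y(x)/p_x$ is a channel with output law $v$. Otherwise, let $\hat Q[u]$ be the identity channel. The minimization in (13) is separable apart from one normalization constraint, and its result is not fed back into the iteration.

**Theorem 2** (Rate for arbitrary $f$). *In the setting of Theorem 1,*
$$\sum_{n\ge0}\big(F(\hat Q[u^{(n)}])-F^*\big)<\infty.$$
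*In particular, $\min_{k\le n}F(\hat Q[u^{(k)}])-F^*=o(1/n)$.*

*Proof.* See Appendix D. ∎

Call $f$ *piecewise smooth* if $(0,\infty)$ is the union of finitely many nondegenerate intervals, closed in $(0,\infty)$, on each of which $f$ is twice differentiable. Derivatives at endpoints are one-sided, so kinks are allowed.

**Theorem 3** (Exponential convergence). *Let $s_P<\infty$ and let $f$ be piecewise smooth. Assume at least one of the following:*

*(a) on each piece, $f''$ is identically zero or everywhere positive;*

*(b) $K$ is nonsingular.*

*Then $\|u^{(n)}-u^*\|=O(\vartheta^n)$ for some $\vartheta<1$ if and only if the limit is strictly complementary, that is,*
$$\gamma^*_y<g'(0^+)\quad\text{whenever }u^*_y=0.\tag{14}$$

*Proof.* See Appendix E. ∎

The setting of [7, Thm. 7] falls under (b) with $u^*>0$, where (14) is vacuous. For channel capacity, the effect of such degeneracy on the BA algorithm was analyzed in [18].

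**Corollary 1.** *Let $0<s_P<\infty$. Suppose that $f$ is twice continuously differentiable, $f''>0$, and $g'(0^+)=-\infty$. Then, for all $p,d,s_D$ and $u^{(0)}>0$, we have $u^*>0$ and convergence is exponential. More precisely,*
$$V(u^*,u^{(n+1)})\le\Big(\max_y\frac{\max(1,\Gamma_y)}{1+\Gamma_y}+o(1)\Big)V(u^*,u^{(n)}),$$
*where $\Gamma_y=tg''(t)$ at $t=r^*_y/p_y$. For the constraint $D_{KL}(q_Q\|p)$, we have for every $n\ge0$*
$$V(u^*,u^{(n)})\le\Big(\frac{\max(1,s_P)}{1+s_P}\Big)^nV(u^*,u^{(0)}).$$

*Proof.* Since $\partial g(0)$ is empty, $u^*>0$. Hence Theorem 3 applies, and $T(u^*)=u^*$. Use (10) with $\bar u=u^*$. By the mean value theorem, we may take $\lambda_y=1/(1+tg''(t))$ for some $t$ between $q^{(n)}_y/p_y$ and $r^*_y/p_y$. Since $q^{(n)}\to r^*$, the first bound follows. For $D_{KL}(q_Q\|p)$ we have $tg''(t)\equiv s_P$, which gives the second. ∎

### B. Non-Asymptotic Analysis

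The damped scheme admits a bound with explicit constants. It uses a different rounding. Given $u>0$, let $a_y$ minimize $\phi_y(t)+L|t-r_y|$, and put $v=\mathcal N(a,p)$. Let $\check Q[u]$ be the channel $Q[u]$ followed by a maximal coupling from $r$ to $v$. This coupling changes the output letter with probability $\frac12\|r-v\|_1$. Its matrix is diagonal plus rank one, so it can be applied in $O(N^2)$ operations.

**Theorem 4** (Uniform iteration bound). *Let $f$ be convex, $s_D\in[0,\infty)$, $s_P\in[0,\infty]$, and $0<\nu\le1/B$. Start from $u^{(0)}_y=e^{-B}/N$ and iterate $u^{(n+1)}=T_\nu(u^{(n)})$. Then*
$$F(\check Q[u^{(n)}])-F^*\le6\nu B^2+3B^{3/2}(1+\nu)^{-n/2}.$$
*For $\epsilon\in(0,1]$ and $\nu=\epsilon/(12B^2)$, the error is at most $\epsilon$ as soon as*
$$n\ge\frac{48B^2}{\epsilon}\log\frac{6B^{3/2}}{\epsilon}.$$

*Proof.* See Appendix F. ∎

Because this bound does not involve $s_P$, the constrained problem can be solved with an iteration count that does not depend on $P$.

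**Corollary 2** (Prescribed levels). *Suppose that $d(x,x)=0$ for all $x$. Let $D,P>0$ and $\epsilon\in(0,1]$. A channel $Q$ with*
$$D(Q)\le D,\qquad P(Q)\le P,\qquad I(Q)\le R(D,P)+\epsilon$$
*can be computed from at most $k=\lceil4\log(8\epsilon^{-1}\log N)\rceil$ runs of the damped scheme and one linear program of size $O(k)$. Each run has accuracy $\epsilon/2$ and $B\le1+(1+d_{\max}/D)\log N$.*

*Proof.* See Appendix G. ∎

## V. Examples

Throughout this section, $0<s_P<\infty$.

**Example 1** (Total variation). Here $g(t)=s_P|t-1|/2$, and (5) becomes
$$T(u)=\operatorname{median}\big\{e^{-s_P/2}\,uc,\ \ p/c,\ \ e^{s_P/2}\,uc\big\}.$$
This is the Sinkhorn step clipped to a window around the BA step. It converges for all multipliers without smoothing. By Theorem 3(a), it converges exponentially if and only if $\gamma^*_y<-s_P/2$ at every unused letter. This is automatic when $s_P>L$: if $r^*\ne p$, stationarity would force $\operatorname{osc}(\gamma^*)\ge s_P$, so $r^*=p$.

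**Example 2** (Smooth divergences). For the $\alpha$-divergence with $\alpha\ne0$, we have $g'(t)=s_P(1-t^{-\alpha})/\alpha$ and
$$J(w)=\left(\frac{s_P}{\mathrm W_0(s_Pe^{s_P}w^{-\alpha})}\right)^{1/\alpha},$$
where $\mathrm W_0$ is the Lambert function; compare [12]. The case $\alpha=1$ is $D_{KL}(p\|q_Q)$. The case $\alpha=0$ is $D_{KL}(q_Q\|p)$, for which $J(w)=w^{1/(1+s_P)}$. For the Jensen–Shannon divergence, $J(w)$ is the root of the increasing scalar equation $t\,(2t/(1+t))^{s_P}=w$. Corollary 1 covers Jensen–Shannon and all $\alpha\ge0$. Theorem 3(a) covers $\alpha<0$.

**Example 3** (Comparison with RAM). Take $s_D=0$ and the constraint $D_{KL}(q_Q\|p)$. RAM with the auxiliary variable $v[h]=h$ reads $h^{(n+1)}\propto h^{(n)}(p/h^{(n)})^{s_P}$. It multiplies the differences between the numbers $\log(h_y/p_y)$ by $1-s_P$. For $s_P\ge2$, it therefore fails to converge unless $h^{(0)}=p$. On the same instance, BAS contracts $V$ by the factor $s_P/(1+s_P)$ at every step.

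## VI. Conclusion and Future Directions

For finite alphabets and $f$-divergence constraints, the RDPF can be computed by one scaling iteration that contains the BA and Sinkhorn algorithms as its endpoints. Its convergence requires neither smoothness of $f$ nor a bound on the multipliers.

The proof uses the separability of the perception penalty, so general Wasserstein constraints are not covered. We do not claim that the dependence on $\epsilon$ or $B$ in Theorem 4 is optimal. We also leave open whether the undamped scheme satisfies a uniform bound of that kind.

## Appendix A: Proof of Lemma 3

We begin with a fact that is used again in Appendix C.

*Closure property.* Let positive vectors $u^j$ converge to $\bar u\in\mathcal U$, and fix $y$. Suppose either that $\delta^j_y\to0$, or that $\bar u_y=0$ and $\delta^j_y\ge0$ for infinitely many $j$. Then $\bar\gamma_y\in\partial\phi_y(\bar r_y)$.

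In the first case, $(q^j_y,\beta^j_y)\to(\bar r_y,\bar\gamma_y)$, and the graph of $\partial\phi_y$ is closed. In the second case, along a subsequence we have $q^j_y\le r^j_y\to0$ and $\beta^j_y\ge\gamma^j_y$. For $t>0$ and large $j$, it follows that $\phi_y(t)\ge\phi_y(q^j_y)+\gamma^j_y(t-q^j_y)$. Lower semicontinuity gives $\phi_y(t)\ge\phi_y(0)+\bar\gamma_yt$, as required.

*Bounds.* A positive vector $u$ is fixed by $T_\nu$ exactly when
$$q=r(Nu)^\nu,\qquad\text{equivalently}\qquad\delta=-\nu\log(Nu).\tag{15}$$
Since $0\in\partial\phi_y(p_y)$, we also have $\beta_y(q_y-p_y)\ge0$.

Suppose that $\gamma_y>\log N$ for all $y$. Then $Nu<1$, so $\delta>0$ and $\beta>0$. This gives $p\le q<r$, which is impossible because $p$ and $r$ both sum to one.

Suppose next that $\gamma_y\le-1$ for all $y$. By (15) and convexity,
$$\sum_yq_y\ge e^\nu N^\nu\sum_yr_y^{1+\nu}\ge e^\nu.$$
If $q_y>p_y$, then $0\le\beta_y=(1+\nu)\gamma_y-\nu\log(Nr_y)$, and hence $q_y=r_ye^{\gamma_y-\beta_y}\le r_y\le e^{-1/\nu}/N$. Thus $\sum_yq_y\le1+e^{-1/\nu}<1+\nu<e^\nu$, a contradiction.

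Together with $\operatorname{osc}(\gamma)\le L$ and $u=r/c$, these two exclusions prove (7).

*Fixed points.* In the variable $\theta=\log(Nu)$, the map $T_\nu$ is $\Theta/(1+\nu)$, where $\Theta(\theta)=\log(NT(e^\theta/N))$ is continuous. At a fixed point, $\theta_y\le B$ and
$$e^{\nu\theta_y}=q_y/r_y\ge\min(p_y,c_y)\ge\min(p_y,e^{-1-L}).$$
For any $\nu_0>0$, the fixed points with $\nu\ge\nu_0$ therefore form a bounded set in the variable $\theta$. Schaefer's theorem states that a continuous map $\Phi:\mathbb R^N\to\mathbb R^N$ has a fixed point if the solutions of $\theta=t\Phi(\theta)$, $t\in[0,1]$, form a bounded set. It applies to $\Phi=\Theta/(1+\nu_0)$.

*Stationary vector.* By (7) and $\langle u,c\rangle=1$, all these fixed points lie in a compact subset of $\mathcal U$. Let $\bar u$ be a limit of them along a sequence $\nu\to0$. By (15), $\delta_y\to0$ if $\bar u_y>0$, and eventually $\delta_y\ge0$ if $\bar u_y=0$. The closure property shows that $\bar u$ is stationary. ∎

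## Appendix B: Proof of Lemma 4

(i) By definition, $\sum_x\bar W_y(x)/z_x=c_y/\bar c_y=1/\rho_y$. Thus $\rho_y$ is a harmonic mean of $z$, and
$$\sum_x\bar W_y(x)\frac{(z_x-\rho_y)^2}{z_x}=\sum_x\bar W_y(x)z_x-\rho_y.$$
Multiply by $\bar r_y$ and sum over $y$. The result is $\langle p,z\rangle-\langle\bar r,\rho\rangle$. Since $\langle p,z\rangle=\langle\bar c,u\rangle=\langle r,\rho\rangle$, this proves (8).

(ii) Put $a=\log(r/\bar r)$ and $b=\log\rho$. Then $\log(u/\bar u)=a+b$, so $V(\bar u,u)=\sum_y\bar r_y\psi(a_y+b_y)$. Summing the identity
$$\psi(a+b)=\psi(a)+\psi(b)+(e^a-1)(e^b-1)$$
with weights $\bar r$ gives (9), because $r$ and $\bar r$ both sum to one.

By (2), $\log(q_y/\bar q_y)=\lambda_y(a_y-b_y)$. Therefore
$$\log\frac{T(u)_y}{T(\bar u)_y}=\lambda_ya_y+(1-\lambda_y)b_y.$$
By convexity, the value of $\psi$ at this point is at most $\Lambda(\psi(a_y)+\psi(b_y))$. Now (9) and $A\ge0$ give (10).

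(iii) Since $\bar cu=\rho r$ and $\bar cT(u)=\rho q$, the left side of (11) equals $\sum_y[\rho_y(r_y-q_y)-\bar r_y\delta_y]$. Using $q_ye^{\delta_y}=r_y$, we find
$$(r_y-\bar r_y)\rho_y+\bar r_y\psi(\delta_y)+C_y=\rho_y(r_y-q_y)-\bar r_y\delta_y+(r_y-\bar r_y).$$
Summing over $y$ proves (11). Finally, $C_y\ge0$ by monotonicity of $\partial\phi_y$, since $\beta_y\in\partial\phi_y(q_y)$ and $\bar\gamma_y\in\partial\phi_y(\bar r_y)$. ∎

## Appendix C: Proof of Theorem 1

Take a stationary $\bar u$, which exists by Lemma 3, and let $S$ be its support. By (11), $V(\bar u,u^{(n)})$ is nonincreasing, and $A$, $E$, and all $C_y$ tend to zero. The iterates are therefore bounded, and bounded away from zero on $S$. Also, $\delta^{(n)}_y\to0$ for $y\in S$.

Let $\tilde u\in\mathcal U$ be a cluster point. Since $\bar W$ is positive, (8) and $A\to0$ imply that $\tilde Z=\kappa\bar Z$ for some $\kappa>0$. Hence $\tilde c=\bar c/\kappa$.

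*Case 1: some cluster point has $\kappa=1$.* We work along a subsequence converging to it. For $y\notin S$ we have $C_y=r_y-\rho_yq_y\to0$ and $\rho_y\to1$, so $\delta_y\to0$ if $\tilde u_y>0$. The closure property thus gives the stationarity condition on the whole support of $\tilde u$. Outside that support, $(\tilde r_y,\tilde\gamma_y)=(\bar r_y,\bar\gamma_y)$, so the condition holds there too.

Thus $\tilde u$ is stationary. The sequence $V(\tilde u,u^{(n)})$ is then nonincreasing, and it tends to zero along the subsequence. Hence $u^{(n)}\to\tilde u$.

*Case 2: every cluster point has $\kappa\ne1$.* For $y\in S$, the limit of $C_y$ along the corresponding subsequence is $(\tilde r_y-\bar r_y)(1-\kappa)$, and it must vanish. So $\tilde r=\bar r$ on $S$, and therefore everywhere. This means that $\tilde u=\kappa\bar u$.

Moreover, $\psi(\log\kappa)=\lim_nV(\bar u,u^{(n)})$, so there are at most two cluster points. Along the whole sequence, $u^{(n)}_y\to0$ off $S$ and $\delta^{(n)}_y\to0$ on $S$. Hence $u^{(n+1)}-u^{(n)}\to0$. A bounded sequence with vanishing increments and finitely many cluster points converges.

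For $y\notin S$, the positive sequence $u^{(n)}_y$ tends to zero, so $\delta^{(n)}_y\ge0$ infinitely often. By the closure property, the limit is stationary.

*Remaining claims.* Now take $\bar u=u^*$, so that $\rho\to1$. On the support of $u^*$, we have $\delta_y\to0$. Off the support, $C_y\ge0$ gives $\delta_y\ge\log\rho_y$. There, both $q_y=r_ye^{-\delta_y}$ and $q_y\delta_y$ tend to zero. Consequently,
$$q\to r^*,\qquad\langle\delta,q\rangle\to0,\qquad\min_y\delta_y\to0.$$
A closed convex function of one variable is continuous on its domain, so $\omega\to0$ when $s_P<\infty$. The limits in the theorem follow from Lemma 2 and continuity, with $P$ regarded as taking values in $[0,\infty]$. ∎

## Appendix D: Proof of Theorem 2

We drop the index $n$, and $O(\cdot)$ refers to $n\to\infty$. Let $S$ be the support of $u^*$, and apply Lemma 4 with $\bar u=u^*$. Put $\kappa=\langle p,z\rangle$, which tends to $1$. By (8), the harmonic-mean property of $\rho$, and the definition of $E$,
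$$\operatorname{osc}(z)=O(\sqrt A),\qquad|z_x-\kappa|,\ |\rho_y-\kappa|\le\operatorname{osc}(z),\qquad\delta_y=O(\sqrt E)\quad(y\in S).\tag{16}$$
Define $\xi\ge0$ by $\xi^2=A+E+\sum_yC_y$. By (11), $\sum_n\xi_n^2<\infty$. It suffices to prove that $F(\hat Q[u])-F^*=O(\xi^2)$.

We first show that $q-r=O(\xi)$. On $S$ this follows from (16). The same estimates give
$$\sum_{y\in S}C_y=(1-\kappa)\sum_{y\in S}(r_y-r^*_y)+O(\xi)=(\kappa-1)\sum_{y\notin S}r_y+O(\xi).$$
For $y\notin S$, it follows that $(\kappa-1)r_y=O(\xi)$. Hence $q_y-r_y=((1-\rho_y)r_y-C_y)/\rho_y=O(\xi)$.

Next, let $h(v)=\phi(v)-\phi(r^*)-\langle\gamma^*,v-r^*\rangle$. This is a sum of nonnegative convex functions of single coordinates, each vanishing at $r^*_y$. The numbers $\beta_y$ are bounded below, since they converge on $S$ and are at least $\gamma^*_y$ off $S$. Therefore
$$h(q)\le\langle q-r^*,\beta-\gamma^*\rangle=O\Big(\sum_yC_y\Big)=O(\xi^2).$$
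The probability vector $v'=\mathcal N(q,r^*)$ thus satisfies $h(v')=O(\xi^2)$ and $v'-r=O(\xi)$.

On the simplex, the objective in (13) differs by a constant from
$$h(v)+\langle\log(\rho/\kappa),v-r\rangle+\|v-r\|_2^2.$$
Comparing its minimizer $v$ with $v'$ gives $h(v)+\|v-r\|_2^2\le O(\xi^2)+O(\xi)\|v-r\|_2$. Hence $v-r=O(\xi)$ and $h(v)=O(\xi^2)$.

Finally, $W_y(x)=W^*_y(x)\rho_y/z_x$ and $p=\sum_ir_iW_i$. So $\hat W_y=W^*_y+O(\xi)$, which is positive for large $n$. By (4) and the bound $D_{KL}\le\chi^2$,
$$F(\hat Q[u])-F^*=h(v)+\sum_yv_yD_{KL}(\hat W_y\|W^*_y)=O(\xi^2).$$
The finitely many earlier errors are finite by construction. The $o(1/n)$ bound follows by averaging the errors over $n/2\le k\le n$. ∎

## Appendix E: Proof of Theorem 3

We keep $S,z,\rho,\kappa$ from Appendix D. For $y\notin S$, stationarity gives $\gamma^*_y\le g'(0^+)$. Since $0<q_y\to0$, we also have
$$\beta_y\to g'(0^+),\qquad\delta_y\to g'(0^+)-\gamma^*_y\qquad(y\notin S).\tag{17}$$

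*Necessity.* If (14) fails at $y$, then $u^{(n+1)}_y/u^{(n)}_y\to1$ by (17). Hence $u^{(n)}_y$ does not tend to zero exponentially.

*Sufficiency.* We use an error-bound argument in the style of Luo and Tseng [19]. Let $\mathcal S$ be the set of stationary $\bar u$ with support $S$ such that $K\bar u$ is proportional to $Ku^*$ and $\|\bar u-u^*\|\le\eta$. By (14), we can choose $\eta>0$ so small that, uniformly on $\mathcal S$, the numbers $\bar u_y$ for $y\in S$ and $g'(0^+)-\bar\gamma_y$ for $y\notin S$ are bounded away from zero. In this appendix, define $\xi\ge0$ by
$$\xi^2=\operatorname{osc}(z)^2+\sum_{y\in S}\delta_y^2+\sum_{y\notin S}u_y.$$
It tends to zero by Theorem 1.

For large $n$, and uniformly in $\bar u\in\mathcal S$, the right side of (11) is at least $\eta'\xi^2$ for some $\eta'>0$. Indeed, $A$ and $E$ control the first two terms of $\xi^2$ as in (16). For $y\notin S$, the term $C_y=u_yc_y(1-e^{\bar\gamma_y-\beta_y})$ controls $u_y$ by (17). Thus $U_n=\inf_{\bar u\in\mathcal S}V(\bar u,u^{(n)})$ satisfies
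$$U_{n+1}\le U_n-\eta'\xi_n^2.\tag{18}$$

We claim that, for large $n$,
$$\|u-\bar u\|=O(\xi)\quad\text{for some }\bar u\in\mathcal S.\tag{19}$$
The function $V(\bar u,\cdot)$ is locally quadratic on $S$ and linear off $S$, so (19) gives $U_n=O(\xi_n^2)$. By (18), $U_n$ and $\xi_n$ then decay exponentially. Off $S$ the iterates eventually decrease, by (17), so $\|u^{(n+1)}-u^{(n)}\|=O(\xi_n)$. Summing these increments proves the theorem.

It remains to prove (19). Put $\tau=-\log\kappa$, which tends to zero. Then $u=\kappa r/c^*+O(\xi)$, and $r_y=O(\xi)$ off $S$. For some constant $M$,
$$q_y=r_y+O(\xi),\qquad|\beta_y-\gamma^*_y-\tau|\le M\xi\qquad(y\in S).$$

*Case 1: $|\tau|>M\xi$.* All the differences $\beta_y-\gamma^*_y$, $y\in S$, have the strict sign of $\tau$. By monotonicity, the differences $q_y-r^*_y$, $y\in S$, are all nonnegative or all nonpositive. Their sum is $O(\xi)$, so each of them is $O(\xi)$. Hence $u=e^{-\tau}u^*+O(\xi)$.

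Piecewise smoothness gives $\operatorname{dist}(\beta_y,\partial\phi_y(r^*_y))=O(|q_y-r^*_y|)$. So $\tau$ is within $O(\xi)$ of each closed interval $\partial\phi_y(r^*_y)-\gamma^*_y$, $y\in S$. These intervals all contain $0$. The point $\tau'$ of their intersection nearest to $\tau$ therefore satisfies $\tau'=\tau+O(\xi)$.

The vector $\bar u=e^{-\tau'}u^*$ has $\bar r=r^*$ and $\bar\gamma=\gamma^*+\tau'$. By (14), it is stationary for large $n$, and it satisfies (19).

*Case 2: $|\tau|\le M\xi$.* Now $Ku=Z^*+O(\xi)$. Under (b), we can take $\bar u=u^*$.

Under (a), let $\mathcal I_y=\{t:\gamma^*_y\in\partial\phi_y(t)\}$, a closed interval containing $r^*_y$. For $y\in S$,
$$\operatorname{dist}(q_y,\mathcal I_y)=O(|\beta_y-\gamma^*_y|)=O(\xi).$$
To see the first estimate, consider each side of $r^*_y$ separately. If the one-sided second derivative is positive, then $|q_y-r^*_y|=O(|\beta_y-\gamma^*_y|)$. If $\phi_y$ is affine on that side, its slope either equals $\gamma^*_y$, in which case $q_y\in\mathcal I_y$, or differs from it by a fixed amount.

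Consequently, $u$ violates the fixed linear system
$$K\bar u=Z^*,\qquad c^*_y\bar u_y\in\mathcal I_y\quad(y\in S),\qquad\bar u_y=0\quad(y\notin S)$$
by $O(\xi)$. This system is satisfied by $u^*$. Every solution has $\bar c=c^*$ and is therefore stationary. By Hoffman's theorem [20], the distance to the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times the largest violation. This gives a solution within $O(\xi)$ of $u$, which lies in $\mathcal S$ for large $n$. So (19) holds. ∎

## Appendix F: Proof of Theorem 4

Let $\bar u$ be a positive fixed point of $T_\nu$, and let $\bar Q=Q[\bar u]$.

*Contraction.* We have
$$\log\frac{T_\nu(u)}{\bar u}=\frac1{1+\nu}\log\frac{T(u)}{T(\bar u)}.$$
Since $\psi$ is convex and $\psi(0)=0$, (10) gives $V(\bar u,T_\nu(u))\le V(\bar u,u)/(1+\nu)$. By (7),
$$V(\bar u,u^{(0)})=\sum_y\bar r_y\log(N\bar u_y)+B-1+\frac{e^{-B}}N\sum_y\bar c_y\le2B.$$
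For $u=u^{(n)}$, (9) and Pinsker's inequality now yield
$$\|r-\bar r\|_1\le2\sqrt B\,(1+\nu)^{-n/2}.\tag{20}$$

*Error of the fixed point.* By (7) and (15),
$$-\nu B\le\bar\delta_y\le\nu(L-\log\bar r_y).$$
Since $\bar q=\bar re^{-\bar\delta}$ and $\nu B\le1$, it follows that
$$\sum_y(\bar q_y-\bar r_y)_+\le e^{\nu B}-1\le2\nu B,\qquad\sum_y(\bar r_y-\bar q_y)_+\le\sum_y\bar r_y(\bar\delta_y)_+\le\nu B.$$
Thus $\|\bar r-\bar q\|_1\le3\nu B$. Also, $\langle\bar\delta,\bar q\rangle\le\sum_y(\bar r_y-\bar q_y)\le\nu B$, because $\log t\le t-1$. With $|\bar\gamma_y|\le B$, the bound (12) gives
$$G(\bar Q)+\phi(\bar q)\le F^*+3\nu B^2+2\nu B.\tag{21}$$

*Rounding.* Each $\phi_y$ is minimized at $p_y$, so $\phi(v)\le\phi(a)$. Moreover, $\|v-a\|_1\le\|a-r\|_1$, so $\frac12\|v-r\|_1\le\|a-r\|_1$. By data processing, the coupling does not increase mutual information. It increases $s_DD(Q)$ by at most $\frac L2\|v-r\|_1$. By the choice of $a$,
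$$F(\check Q[u])\le G(Q[u])+\phi(a)+L\|a-r\|_1\le G(Q[u])+\phi(\bar q)+L\|\bar q-r\|_1.$$
By (4) and $\operatorname{osc}(\gamma)\le L$, we have $G(Q[u])\le G(\bar Q)+\frac L2\|r-\bar r\|_1$. Combining these bounds with (21) gives
$$F(\check Q[u])-F^*\le\nu B(3B+2+3L)+\tfrac32L\|r-\bar r\|_1.$$
Since $2+3L\le3B$, the first claim follows from (20). The second follows from $\log(1+\nu)\ge\nu/2$. ∎

## Appendix G: Proof of Corollary 2

We apply the classical center-of-gravity method to the two multipliers. Let $H=\log N$, $R=R(D,P)\le H$, and $\mathcal T=\{\sigma\in[0,\infty)^2:\sigma_1+\sigma_2\le H\}$. For a channel $Q$, define the affine function
$$\ell_Q(\sigma)=I(Q)+\sigma_1\Big(\frac{D(Q)}D-1\Big)+\sigma_2\Big(\frac{P(Q)}P-1\Big).$$
It is at least $-H$ on $\mathcal T$.

Start with the polygon $\mathcal T$. At step $j$, let $\sigma^j$ be the centroid of the current polygon. Apply Theorem 4 with $(s_D,s_P)=(\sigma^j_1/D,\sigma^j_2/P)$ and accuracy $\epsilon/2$, and call the output $Q_j$. Since $s_D\le H/D$, the stated bound on $B$ holds. Since $\sigma^j$ is an interior point, $s_P>0$ and $P(Q_j)$ is finite. Comparison with an optimal feasible channel gives
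$$\ell_{Q_j}(\sigma^j)\le R+\epsilon/2.$$
If $\ell_{Q_j}$ is constant, stop. Otherwise, keep the part of the polygon on which $\ell_{Q_j}\ge\ell_{Q_j}(\sigma^j)$. By Grünbaum's theorem [21], a cut through the centroid of a planar convex body keeps at most $5/9$ of its area.

Let $m=\min_j\ell_{Q_j}$, and let $m^*$ be its maximum over $\mathcal T$, attained at $\sigma^*$. We claim that $m^*\le R+\epsilon$. This is immediate if the method stopped early. Otherwise, put $\eta=\epsilon/(8H)\le1/4$. Since $(5/9)^k<\eta^2$, some point $\sigma$ of the triangle $(1-\eta)\sigma^*+\eta\mathcal T$ has been removed. By concavity of $m$,
$$(1-\eta)m^*-\eta H\le m(\sigma)\le R+\epsilon/2.$$
Hence $m^*-R\le(\epsilon/2+2\eta H)/(1-\eta)\le\epsilon$.

By linear programming duality, there are convex weights $w_j$ with $\sum_jw_j\ell_{Q_j}\le m^*$ on $\mathcal T$. They are found by a linear program with one constraint for each vertex of $\mathcal T$. Let
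$$\bar Q=\sum_jw_jQ_j,\qquad\zeta=\max\Big\{0,\ \frac{D(\bar Q)}D-1,\ \frac{P(\bar Q)}P-1\Big\}.$$
Convexity in $Q$ gives $I(\bar Q)+\zeta H=\max_{\mathcal T}\ell_{\bar Q}\le m^*$.

The identity channel $\mathrm{Id}$ has zero distortion, zero perception, and rate at most $H$. Therefore $Q=(\bar Q+\zeta\,\mathrm{Id})/(1+\zeta)$ satisfies both constraints, and $I(Q)\le m^*\le R+\epsilon$. ∎
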